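# The Least Assertion Language for a Relative Complete Temporal Event-B Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liveness proofs for Event-B machines rest on invariants and variants, and the temporal logic TREBL relies on refinement to make these definable. This article determines exactly how much definability is required. We consider machines specified in first-order arithmetic, interpret TREBL over traces, and use the standard compositional rules. We admit every refinement that preserves traces and makes no false subformula true. For the formulae with no universal quantifier under the one-trace ALWAYS operator, which include all quantifier-free formulae, there is a least Turing ideal of assertions that makes the rules complete. It consists of the sets hyperarithmetical in the second hyperjump, and three nested progress conditions already require all of them. For these formulae variants of height below $\omega_3^{CK}$ suffice. No sound calculus built from first-order and well-foundedness conditions achieves a smaller bound. For all of TREBL the least language consists of the sets computable from finitely iterated hyperjumps, and on finitely branching machines it consists of the arithmetical sets.

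## Introduction

Deductive verification of liveness conditions reduces statements about traces to statements about single steps. The price is that invariants and variants have to be supplied. Since Cook [Coo78], completeness of such methods has therefore been understood relative to an assertion language in which these objects can be written down.

For Event-B, Hoang and Abrial [HA11] gave sound rules for invariance, existence, progress and persistence. Ferrarotti et al. [FRS+24] studied their completeness for a fragment of linear-time logic. Schewe et al. [SFR+26] then introduced TREBL, in which the all-traces operators $\square,\lozenge$ and the one-trace operators $\square^1,\lozenge^1$ can be nested. Their completeness theorem assumes a *sufficiently refined* machine, i.e. one in which the required variants are definable, and they argue that such refinements always exist.

**Rationale and Scope.** This raises the question of what a sufficiently refined machine must be able to define. Is there a least assertion language for which TREBL is complete, and if so, which one?

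Event-B permits unbounded choice, as in $x:\in\mathbb N$. For termination under such choice the situation is classical: the problem is $\Pi^1_1$-complete, and variants need the ordinals below $\omega_1^{CK}$ [AP86]. Let $\mathcal O_1$ be an oracle for this termination problem, let $\mathcal O_2$ be an oracle for the same problem for programs that may consult $\mathcal O_1$, and so on. These are the iterated *hyperjumps*.

One would expect each alternation of $\lozenge$ and $\square^1$ to cost further hyperjumps. However, the grammar of TREBL has no conjunction of temporal formulae, and this changes the answer.

**Contribution of this Article.** We treat machines specified in first-order arithmetic, under the trace semantics. An assertion language is a class of sets closed under relative computability and join. A proof may use the standard compositional rules in any *faithful* refinement, i.e. one that preserves traces and makes no false subformula true. A TREBL formula is *tame* if no universal quantifier over a temporal formula occurs under $\square^1$. Theorem 4.1 shows that a least complete language exists in each of the following cases.

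| Machines | TREBL formulae | Least complete assertion language |
|---|---|---|
| finitely branching | tame, or all | the arithmetical sets |
| arbitrary branching | tame | the sets hyperarithmetical in $\mathcal O_2$ |
| arbitrary branching | all | the sets computable from some $\mathcal O_k$ |

The middle row is the main result. Its upper bound is independent of the nesting depth and rests on an identity that removes nested occurrences of $\square^1$. Its lower bound is attained by one formula with three nested progress conditions.

Theorem 4.2 adds a bound that does not depend on our choice of rules. In every sound and complete calculus whose side conditions are first-order or well-foundedness conditions, the formula $\lozenge\square^1(p\rightarrow\lozenge q)$ needs variants of heights cofinal in $\omega_3^{CK}$. Heights below $\omega_3^{CK}$ suffice for all tame formulae. As a supplement we show that the four temporal operators generate exactly 25 inequivalent prefixes.

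**Organisation of the Article.** Section 1 fixes the logic, the rules and the tools from recursion theory. Section 2 shows the existence of derivations, and Section 3 constructs machines that force derivations to be complex. Section 4 proves the main theorems. Section 5 discusses related work, and Appendix A treats the prefixes.

## 1. The Temporal Event-B Logic

### 1.1. Machines and Formulae

A *machine* $M$ consists of a set of states coded by natural numbers, a non-empty set of initial states, and a successor relation $\to$. Deadlocked states receive a loop, which does not affect the operators below. So all traces are infinite.

A *state formula* denotes a relation between states and values of parameters $x,x',\dots\in\mathbb N$. We regard the parameter values as state components that no step changes. A machine, taken together with the state formulae in use, is *arithmetical* if all these data are first-order definable in $(\mathbb N,+,\cdot)$. It is *computable* if they are decidable. Event-B machines over integers and hereditarily finite sets with first-order guards and actions are arithmetical.

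*Formulae* are built from state formulae using $\wedge,\vee,\forall x,\exists x$ and four temporal operators. A state $s$ satisfies

- $\square\varphi$ (or $\square^1\varphi$) iff on every (or some) trace from $s$ all states satisfy $\varphi$;
- $\lozenge\varphi$ (or $\lozenge^1\varphi$) iff on every (or some) trace from $s$ some state satisfies $\varphi$.

We write $[\![\varphi]\!]$ for the set of states satisfying $\varphi$, and $M\models\varphi$ if it contains all initial states. This is the trace semantics of [SFR+26]. That article also offers abbreviations by means of update sets. On arithmetical machines these define arithmetical sets, so under unbounded choice they differ from the trace semantics, and we do not use them.

Let $X\in\{\square,\square^1\}$ and $Y\in\{\lozenge,\lozenge^1\}$, and let $\alpha$ range over state formulae. TREBL is the fragment
$$\varphi::=\alpha\mid X\varphi\mid Y\varphi\mid X(\alpha\rightarrow Y\varphi)\mid\forall x\varphi\mid\exists x\varphi ,$$
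where $\alpha\rightarrow\psi$ stands for $\neg\alpha\vee\psi$. A TREBL formula has a single innermost state formula, which we call its *core*. Its other state formulae are its *triggers*.

**Definition 1.1.** A formula is *disjunctive* if $\wedge$ and $\forall$ occur only inside its state formulae. It is *tame* if $\theta$ is disjunctive for each of its subformulae $\square^1\theta$.

Every quantifier-free TREBL formula is tame, and it remains tame under any quantifier prefix.

### 1.2. Derivation Rules

We use the usual compositional rules for branching time, in the style of [FG96, KP05]. In a judgement $I\vdash\varphi$ the *assertion* $I$ is a set of states.

Let $\mathcal NJ$ be the set of states with all successors in $J$, and let $\mathcal N^1J$ be the set of states with some successor in $J$. A *variant* is a map $t$ from $J$ into a well-founded strict partial order. Its *height* is the ordinal height of that order. We write $\mathrm{var}(J,K,t)$ if for each $s\in J\setminus K$ all successors $s'$ satisfy $s'\in J$ and $t(s')<t(s)$. We write $\mathrm{var}^1(J,K,t)$ if each such $s$ has at least one such successor. The rules are the following, where $\mathsf Q\in\{\forall,\exists\}$.

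$$\mathrm{ST}:\ \frac{I\subseteq[\![\alpha]\!]}{I\vdash\alpha}\qquad \mathrm{AND}:\ \frac{I\vdash\varphi_1\quad I\vdash\varphi_2}{I\vdash\varphi_1\wedge\varphi_2}$$

$$\mathrm{OR}:\ \frac{I\subseteq I_1\cup I_2\quad I_1\vdash\varphi_1\quad I_2\vdash\varphi_2}{I\vdash\varphi_1\vee\varphi_2}\qquad \mathrm{QU}:\ \frac{I\subseteq\mathsf Qx\,J\quad J\vdash\varphi}{I\vdash\mathsf Qx\,\varphi}$$

$$\mathrm{INV}:\ \frac{I\subseteq J\subseteq\mathcal NJ\quad J\vdash\varphi}{I\vdash\square\varphi}\qquad \mathrm{INV}^1:\ \frac{I\subseteq J\subseteq\mathcal N^1J\quad J\vdash\varphi}{I\vdash\square^1\varphi}$$

$$\mathrm{REACH}:\ \frac{I\subseteq J\quad \mathrm{var}(J,K,t)\quad K\vdash\varphi}{I\vdash\lozenge\varphi}\qquad \mathrm{REACH}^1:\ \frac{I\subseteq J\quad \mathrm{var}^1(J,K,t)\quad K\vdash\varphi}{I\vdash\lozenge^1\varphi}$$

As usual for relative completeness, side conditions only have to be true. A *derivation of $\varphi$ for $M$* derives $I\vdash\varphi$ for the set $I$ of initial states.

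**Lemma 1.2.** *If $I\vdash\varphi$ is derivable, then $I\subseteq[\![\varphi]\!]$.*

*Proof.* Use induction on the derivation. Under $\mathrm{INV}$ all traces from $I$ stay in $J$, and under $\mathrm{INV}^1$ some trace from each state of $I$ does. Under $\mathrm{REACH}$ a trace from $J$ that avoids $K$ would give an infinite descending sequence of values of $t$. Under $\mathrm{REACH}^1$ the same holds for a trace that always chooses a successor with smaller $t$. The other rules are immediate. ∎

### 1.3. Refinements and Assertion Languages

A *refinement* of $M$ is a machine $M'$ with a map $\pi$ from its states to those of $M$, through which state formulae are evaluated. We require two things of the traces that start in initial states:

- the image of each such trace of $M'$ is such a trace of $M$, with each state repeated finitely often;
- each such trace of $M$ arises in this way.

This permits history variables, prophecy variables and finite stuttering. Preservation of traces is also what the refinement lemmata of [SFR+26] assert. For nested formulae it does not suffice to turn a proof for $M'$ into a proof for $M$.

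**Example 1.3.** Let $M$ have the initial state $r$ and the steps $r\to s$, $s\to s$, $s\to u$ and $u\to u$. Let $p$ hold only in $s$ and $q$ only in $u$. Then $\square^1(p\rightarrow\lozenge q)$ fails in $r$. Add a copy $s'$ of $s$ with the steps $r\to s'\to u$. The result is a refinement of $M$ that satisfies the formula.

We therefore call a refinement *faithful* for $\varphi$ if every subformula of $\varphi$ that holds in a reachable state $s'$ of $M'$ also holds in $\pi(s')$. Then $M'\models\varphi$ implies $M\models\varphi$.

**Definition 1.4.** An *assertion language* is a Turing ideal $\mathcal A$, i.e. a non-empty class of subsets of $\mathbb N$ closed under join and relative computability.

A closed formula $\varphi$ is *$\mathcal A$-provable* for $M$ if it has a derivation for some faithful refinement $(M',\pi)$ such that $M'$, $\pi$ and all assertions, variants and orders in the derivation belong to $\mathcal A$.

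$\mathcal A$ is *complete* for a class of machines and a class of closed formulae if, within these classes, $\varphi$ is $\mathcal A$-provable for $M$ whenever $M\models\varphi$.

For instance, the sets definable in first-order arithmetic with any stock of additional predicates form an assertion language.

### 1.4. Hyperjumps

A *tree* is a non-empty prefix-closed set of finite sequences of numbers. We write $\varepsilon$ for the empty sequence and $f|k$ for the first $k$ values of $f$. For $H\subseteq\mathbb N$ let $(T^H_e)_e$ be a standard uniformly $H$-computable family of trees such that the *hyperjump*
$$\mathcal O^H=\{e\mid T^H_e\text{ is well-founded}\}$$
is $\Pi^1_1(H)$-complete.

Put $\mathcal O_0=\emptyset$ and $\mathcal O_{k+1}=\mathcal O^{\mathcal O_k}$. Let $\omega_1^H$ be the least ordinal that is not the type of an $H$-computable well-order. Put $\omega^{CK}_{k+1}=\omega_1^{\mathcal O_k}$; this is the $(k+1)$-st admissible ordinal above $\omega$. The sets *hyperarithmetical in $H$* are those in $\Delta^1_1(H)$.

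We use the following classical facts; see [Sac90, Chapters I–II] and [Mos09, Chapter 4].

- **(F1)** $\Pi^1_1(H)$ is closed under $\wedge$, $\vee$, number quantifiers, universal function quantifiers and computable substitution. Its sets of numbers are exactly the sets $\{n\mid T_n\text{ is well-founded}\}$ with uniformly $H$-computable trees $T_n$. The set $\mathcal O^H$ is not $\Sigma^1_1(H)$.
- **(F2)** *Selection.* Let $P(u,n)$ be $\Pi^1_1(H)$, where $u$ is a number or a function and $n$ is a number. Then there is a partial function $f$ with $\Pi^1_1(H)$ graph such that $P(u,f(u))$ holds whenever $\exists n\,P(u,n)$. The restriction of $f$ to a $\Delta^1_1(H)$ subset of its domain is $\Delta^1_1(H)$.
- **(F3)** *Separation.* If a $\Sigma^1_1(H)$ set is contained in a $\Pi^1_1(H)$ set, then some $\Delta^1_1(H)$ set lies between them.
- **(F4)** Well-founded $\Delta^1_1(H)$ relations have height below $\omega_1^H$, and $\omega_1^H<\omega_1^{\mathcal O^H}$. If $H\in\Delta^1_1(Z)$ and $\omega_1^H<\omega_1^Z$, then $\mathcal O^H\in\Delta^1_1(Z)$.

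We also need a standard normal form.

**Lemma 1.5.** *For each $Q\in\Sigma^1_1(\mathcal O^H)$ there are uniformly $H$-computable trees $T_{m,\sigma}$ such that*
$$m\in Q\iff\exists g\,\forall k\ \ T_{m,g|k}\text{ is well-founded}.$$

*Proof.* Let $\chi$ be the characteristic function of $\mathcal O^H$. By Kleene's normal form there is a decidable $L$ with $m\in Q\iff\exists f\forall k\,L(m,f|k,\chi|k)$. Let $g$ code functions $f,c,h_0,h_1,\dots$, and impose the following conditions for all $k$ and $e$:

- $L(m,f|k,c|k)$ and $c(e)\le1$;
- if $c(e)=1$, then $T^H_e$ is well-founded;
- if $c(e)=0$, then $h_e|k\in T^H_e$.

They force $c=\chi$, so they can be met iff $m\in Q$. Each condition refers to finitely many values of $g$. Let $P(m,\sigma)$ say that $\sigma$ meets all conditions with $k,e\le|\sigma|$ that refer only to values listed in $\sigma$. Then $P$ is $\Pi^1_1(H)$, and (F1) yields the trees. ∎

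## 2. Existence of Derivations

### 2.1. Nested Temporal Operators

The reason for the bound $\mathcal O_2$ is the following. Suppose that a trace witnessing $\square^1\varphi$ ever depends on an inner subformula $X\theta$. In the absence of conjunction the trace can then be redirected to a state satisfying $X\theta$, and from there $X\theta$ can be kept true forever.

For a disjunctive formula $\varphi$ we define formulae $\varphi^-$ and $\varphi^+$. Both operations commute with $\vee$ and $\exists x$, and
$$\begin{aligned}\alpha^-&=\alpha, & (X\theta)^-&=\mathbf{false}, & (Y\theta)^-&=Y\theta^-,\\ \alpha^+&=\mathbf{false}, & (X\theta)^+&=X\theta, & (Y\theta)^+&=\theta^+.\end{aligned}$$
Let $\varphi\,\mathcal U^1\psi$ hold in $s$ iff some finite path from $s$ ends in a state satisfying $\psi$ and satisfies $\varphi$ in all earlier states.

**Lemma 2.1.** *For disjunctive $\varphi$ the following equivalence holds in every machine:*
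$$\square^1\varphi\;\leftrightarrow\;\square^1\varphi^-\vee(\varphi\;\mathcal U^1\varphi^+).$$

*Proof.* The operators are monotone, and $\theta$ implies $Y\theta$. So by induction both $\varphi^-$ and $\varphi^+$ imply $\varphi$. A state satisfying $X\theta$ has a successor satisfying $X\theta$, and this property passes to disjunctions and existential quantifications. Hence $\varphi^+$ implies $\square^1\varphi^+$, and thus $\square^1\varphi$. This gives the implication from right to left.

For the converse we show by induction that $\varphi\wedge\neg\varphi^-$ implies $\varphi\,\mathcal U^1\varphi^+$. Let $s\models\varphi\wedge\neg\varphi^-$.

- The case $\varphi=\alpha$ cannot occur. For $\varphi=X\theta$ the path consisting of $s$ alone suffices.
- For $\varphi=\theta_1\vee\theta_2$ some $\theta_i$ holds in $s$, while $\theta_i^-$ fails. The path for $\theta_i$ also serves for $\varphi$. For $\varphi=\exists x\theta$ argue in the same way with a witness for $x$.
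- For $\varphi=\lozenge\theta$ there is a trace from $s$ on which $\theta^-$ never holds. Let $u$ be its first state satisfying $\theta$. All earlier states of the trace satisfy $\lozenge\theta$, because $s$ does and $\theta$ has not yet occurred. As $u\models\theta\wedge\neg\theta^-$, the induction hypothesis gives a path from $u$ through $[\![\theta]\!]\subseteq[\![\varphi]\!]$ to a state satisfying $\theta^+=\varphi^+$. Concatenate the two paths.
- For $\varphi=\lozenge^1\theta$ take any path from $s$ to a state $u\models\theta$. All its states satisfy $\varphi$, and $u\not\models\theta^-$ because $s\not\models\lozenge^1\theta^-$. Continue as before.

Now take a trace on which $\varphi$ always holds. If $\varphi^-$ always holds on it, we have $\square^1\varphi^-$. Otherwise follow the trace to a state satisfying $\varphi\wedge\neg\varphi^-$ and append the path just constructed. ∎

**Lemma 2.2.** *Let $M$ be arithmetical. If $\varphi$ is tame, then $[\![\varphi]\!]\in\Pi^1_1(\mathcal O_2)$. If $\varphi$ is arbitrary, then $[\![\varphi]\!]$ is computable from some $\mathcal O_k$.*

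*Proof.* By (F1), for every $H$ the class $\Pi^1_1(H)$ is closed under $\wedge,\vee,\forall x,\exists x,\square,\lozenge,\lozenge^1$ and $\mathcal U^1$. Indeed, $\lozenge$ needs one universal quantifier over traces, and the other operators need only number quantifiers. Furthermore, $\square^1$ turns an $H$-computable set into a $\Sigma^1_1(H)$ set. So each constructor costs at most one hyperjump, which proves the second claim.

For the first claim use induction. Only the case $\square^1\theta$ with disjunctive $\theta$ remains. The formula $\theta^-$ does not contain $\square^1$, so $[\![\theta^-]\!]$ is $\Pi^1_1$ and hence computable from $\mathcal O_1$. Thus $[\![\square^1\theta^-]\!]$ is $\Sigma^1_1(\mathcal O_1)$ and hence computable from $\mathcal O_2$.

The formula $\theta^+$ is built by $\vee$ and $\exists x$ from $\mathbf{false}$ and subformulae of $\theta$. By the induction hypothesis, $[\![\theta\,\mathcal U^1\theta^+]\!]$ is therefore $\Pi^1_1(\mathcal O_2)$. Now apply Lemma 2.1. ∎

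### 2.2. Invariants and Variants

Using the sets $[\![\theta]\!]$ themselves as assertions would in general require $\mathcal O_3$. Smaller assertions suffice.

**Lemma 2.3.** *Let $M$ be arithmetical, and let $[\![\theta]\!]\in\Pi^1_1(H)$ for all subformulae $\theta$ of $\varphi$. For each $\Delta^1_1(H)$ set $I\subseteq[\![\varphi]\!]$ there is a derivation of $I\vdash\varphi$ whose assertions, variants and orders are $\Delta^1_1(H)$.*

*Proof.* Use induction on $\varphi$. Recall that $\Delta^1_1(H)$ is closed under first-order definitions. State formulae and conjunctions are immediate.

For $\forall x\theta$ let $J$ result from $I$ by giving $x$ arbitrary values. For $\theta_1\vee\theta_2$ and $\exists x\theta$ use (F2) to select a true disjunct or a witness for each $s\in I$. This defines $I_1,I_2$ or $J$, respectively.

For $\square\theta$ let $J$ be the set of states reachable from $I$.

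For $\square^1\theta$ use (F2) to obtain a partial function $f$ that maps each state of $[\![\square^1\theta]\!]$ to a successor in $[\![\square^1\theta]\!]$. The map $(s,k)\mapsto f^k(s)$ is total on $I\times\mathbb N$ and has a $\Pi^1_1(H)$ graph, so it is $\Delta^1_1(H)$. Its range $J$ satisfies $I\subseteq J\subseteq\mathcal N^1J$ and $J\subseteq[\![\theta]\!]$.

For $\lozenge^1\theta$ select for each $s\in I$ a reachable state $f(s)\in[\![\theta]\!]$, and put $K=f(I)$. Let $J$ be the set of states from which $K$ is reachable, and let $t$ be the distance to $K$.

For $\lozenge\theta$ note that the traces $\tau$ starting in $I$ form a $\Delta^1_1(H)$ set. By (F2) there is a $\Delta^1_1(H)$ function $f$ on this set with $\tau(f(\tau))\in[\![\theta]\!]$. The states $\tau(f(\tau))$ form a $\Sigma^1_1(H)$ subset of $[\![\theta]\!]$. By (F3) they lie in a $\Delta^1_1(H)$ set $K\subseteq[\![\theta]\!]$, and every trace from $I$ meets $K$.

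Call a finite path *open* if none of its states, except possibly the last, lies in $K$. Let $J$ be the set of endpoints of open paths from $I$. For $s,s'\in J$ put $s'<s$ iff an open path with at least one step leads from $s$ to $s'$. This relation is transitive. It is well-founded, since an infinite descending chain would give a trace from $I$ avoiding $K$. With the identity as $t$ we obtain $\mathrm{var}(J,K,t)$.

In each case the induction hypothesis supplies the remaining premises. ∎

**Lemma 2.4.** *If $M$ is arithmetical and finitely branching and $M\models\varphi$, then $\varphi$ has a derivation for $M$ with arithmetical assertions and arithmetical variants into $\mathbb N$.*

*Proof.* By König's lemma, $s\models\lozenge\theta$ iff for some $n$ every path of $n$ steps from $s$ meets $[\![\theta]\!]$. The operator $\square^1$ is dual. So all sets $[\![\theta]\!]$ are arithmetical, and we use them as assertions. As variant take the least such $n$ for $\lozenge\theta$, and the distance to $[\![\theta]\!]$ for $\lozenge^1\theta$. ∎

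## 3. Machines That Force Complex Derivations

We say that a closed formula $\theta$ *tests* a set $R\subseteq\mathbb N$ on a computable machine $N$ if $N$ has distinct states $e_0,e_1,\dots$ such that
$$e_n\models\theta\iff n\in R .$$
These *entries* must have no predecessors, must form a decidable set, and must be computable from their indices. The interpretation of the state formulae is part of the choice of $N$. Initial states play no role here.

We repeatedly add new states to a machine without giving old states new successors. This preserves the truth of all formulae in the old states. We also use the following observation, which is immediate by induction.

> $(\ast)$ Let every state of a set $C$ have a successor in $C$. If all triggers of a TREBL formula without $\lozenge^1$ are true and its core is false throughout $C$, for all parameter values, then the formula is false throughout $C$.

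### 3.1. Three Temporal Operators

Let $\Theta=\square^1(p\rightarrow\lozenge q)$. The next lemma shows that Lemma 2.2 is optimal.

**Lemma 3.1.** *For every $R\in\Pi^1_1(\mathcal O_2)$ the formula $\lozenge\Theta$ tests $R$ on some computable machine.*

*Proof.* Apply Lemma 1.5 with $H=\mathcal O_1$ to the complement of $R$. This gives $Q\in\Sigma^1_1(\mathcal O_1)$ with
$$n\in R\iff\forall f\,\exists k\ \langle n,f|k\rangle\in Q .$$
Apply the lemma with $H=\emptyset$ to $Q$. This gives uniformly computable trees with
$$m\in Q\iff\exists g\,\forall k\ \ T_{m,g|k}\text{ is well-founded}.$$
Define a machine by the following table, where $i$ ranges over $\mathbb N$.

| State | True atom | Successors |
|---|---|---|
| $b_{n,\rho}$ | $p$ | $a_{n,\rho}$ |
| $a_{n,\rho}$ | none | all $b_{n,\rho i}$, and $c_{\langle n,\rho\rangle,\varepsilon}$ |
| $c_{m,\sigma}$ | $p$ | $d_{m,\sigma}$ and $u_{m,\sigma,\varepsilon}$ |
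| $d_{m,\sigma}$ | $q$ | all $c_{m,\sigma i}$, and $u_{m,\sigma,\varepsilon}$ |
| $u_{m,\sigma,\tau}$ for $\tau\in T_{m,\sigma}$ | none | all $u_{m,\sigma,\tau i}$ with $\tau i\in T_{m,\sigma}$, and $z_0$ |
| $z_0$ | $q$ | $z_1$ |
| $z_1$ | $p$ | $z_2$ |
| $z_2$ | none | $z_2$ |

Call a state *good* if it satisfies $p\rightarrow\lozenge q$. The state $z_1$ is bad. The $b$-states are bad, as a trace can stay among the $a$- and $b$-states. The state $c_{m,\sigma}$ is good iff $T_{m,\sigma}$ is well-founded. All other states are good.

*Claim 1: $c_{m,\varepsilon}\models\Theta$ iff $m\in Q$.* A witness $g$ for $m\in Q$ gives a trace of good $c$- and $d$-states. Conversely, take a trace of good states from $c_{m,\varepsilon}$. If it entered $u_{m,\sigma,\varepsilon}$, it would have passed $c_{m,\sigma}$. Then $T_{m,\sigma}$ would be well-founded, and the trace would reach the bad state $z_1$. So it stays among the $c$- and $d$-states and yields a witness $g$.

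*Claim 2: every $c$-state satisfies $\lozenge\Theta$.* Consider a trace from such a state. If it leaves the $c$- and $d$-states, it ends in $z_2$ or stays among the $u$-states. It then has a tail without $p$, on which $\Theta$ holds. Otherwise, if all its states are good, $\Theta$ holds in its first state. In the remaining case it contains a bad state $c_{m,\sigma}$, followed by $d_{m,\sigma}$. From $d_{m,\sigma}$ a trace without $p$ runs along an infinite branch of $T_{m,\sigma}$, so $d_{m,\sigma}\models\Theta$.

No $b$-state satisfies $\Theta$. By Claim 1, $a_{n,\rho}\models\Theta$ iff $\langle n,\rho\rangle\in Q$. By Claim 2, every trace from $b_{n,\varepsilon}$ that leaves the $a$- and $b$-states meets $[\![\Theta]\!]$. The other traces correspond to the functions $f$, and such a trace meets $[\![\Theta]\!]$ iff $\langle n,f|k\rangle\in Q$ for some $k$. Hence $b_{n,\varepsilon}\models\lozenge\Theta$ iff $n\in R$, and we take $e_n=b_{n,\varepsilon}$. ∎

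### 3.2. Universal Quantification

We first show that conjunction destroys the bound of Lemma 2.2. We then simulate conjunction within TREBL. With state formulae $\alpha_k,\beta_k,\gamma_k$ define
$$C_0=\square^1(\gamma_0\rightarrow\lozenge\mathbf{false}),\qquad D_k=\beta_k\vee(\alpha_k\wedge C_k),\qquad C_{k+1}=\square^1(\gamma_{k+1}\rightarrow\lozenge D_k).$$

**Lemma 3.2.** *For every $Q\in\Sigma^1_1(\mathcal O_k)$ the formula $C_k$ tests $Q$ on some computable machine.*

*Proof.* For $k=0$ write $Q=\{m\mid T_m\text{ is ill-founded}\}$ with uniformly computable trees. Take all pairs $(m,\tau)$ as states, with steps $(m,\tau)\to(m,\tau i)$. Let $\gamma_0$ hold iff $\tau\notin T_m$. The entries are the states $(m,\varepsilon)$.

Now let $Q\in\Sigma^1_1(\mathcal O_{k+1})$, and take uniformly $\mathcal O_k$-computable trees $T_{m,\sigma}$ from Lemma 1.5. Let $Q'$ consist of the $\langle m,\sigma,\rho\rangle$ such that $\rho$ lies outside $T_{m,\sigma}$ and all its proper prefixes lie inside. This set is computable from $\mathcal O_k$, so $C_k$ tests it on some machine $N'$ with entries $e'_{m,\sigma,\rho}$. Add new states with the steps
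$$c_{m,\sigma}\to d_{m,\sigma}\to c_{m,\sigma i},\qquad c_{m,\sigma}\to b_{m,\sigma,\varepsilon},$$
$$b_{m,\sigma,\rho}\to a_{m,\sigma,\rho}\to b_{m,\sigma,\rho i},\qquad a_{m,\sigma,\rho}\to e'_{m,\sigma,\rho}.$$

Make all state formulae of $C_k$ false in the new states, except that $\gamma_k$ is true in the $b$-states. The argument of the outermost $\lozenge$ in $C_k$ is then false in all new states, so $C_k$ fails in the $b$-states. Consequently $a_{m,\sigma,\rho}\models C_k$ iff $\langle m,\sigma,\rho\rangle\in Q'$.

Let $\alpha_k$ hold exactly in the $a$-states, let $\beta_k$ hold exactly in the $d$-states and the entries of $N'$, and let $\gamma_{k+1}$ hold everywhere. Then $D_k$ holds exactly in the $d$-states, the entries of $N'$ and the $a$-states with index in $Q'$. It follows that $c_{m,\sigma}\models\lozenge D_k$ iff $T_{m,\sigma}$ is well-founded. So $m\in Q$ implies $c_{m,\varepsilon}\models C_{k+1}$.

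Conversely, take a trace from $c_{m,\varepsilon}$ on which $\lozenge D_k$ always holds. It cannot enter $N'$, because no state after the entry satisfies $D_k$.

Suppose it moves from $c_{m,\sigma}$ into the $a$- and $b$-states and stays there. As $T_{m,\sigma}$ is well-founded, it reaches some $b_{m,\sigma,\rho}$ such that a proper prefix of $\rho$ lies outside this tree. From there the traces among the $a$- and $b$-states avoid $D_k$, a contradiction.

So the trace stays among the $c$- and $d$-states and witnesses $m\in Q$. The new entries are the states $c_{m,\varepsilon}$. ∎

**Lemma 3.3.** *Every $Q\in\Sigma^1_1(\mathcal O_k)$ is tested on some computable machine by a TREBL formula of the form $\square^1(\gamma\rightarrow\lozenge\zeta)$ without $\lozenge^1$.*

*Proof.* Take the machine $N$ from Lemma 3.2. Add states $y,z_0,z_1$ with steps $y\to z_i$ and $z_i\to z_i$, and add a step from every old state to $y$. All $\alpha_j,\beta_j,\gamma_j$ are false in the new states. We use $y,z_0,z_1$ also as state formulae. For $\delta\in\{\alpha_j,\beta_j\}$ the formula
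$$[\delta]=\square^1(\delta\vee y\vee z_0)\wedge\square^1(\delta\vee y\vee z_1)$$
holds exactly in $y$ and in the states satisfying $\delta$. Define
$$B_0=\square^1\big((\gamma_0\vee z_0\vee z_1)\rightarrow\lozenge\mathbf{false}\big),\qquad B_{j+1}=\square^1\big((\gamma_{j+1}\vee z_0\vee z_1)\rightarrow\lozenge\zeta_j\big),$$
where $\zeta_j$ is a TREBL formula equivalent to $[\beta_j]\vee([\alpha_j]\wedge B_j)$.

To obtain $\zeta_j$, say that two TREBL formulae have the same *shape* if they differ only in their state formulae. Every formula $\square^1\eta$ with a state formula $\eta$ is equivalent to one of the shape of $B_j$. Indeed, make the outermost trigger $\neg\eta$, all other triggers true and the core false, and apply $(\ast)$. So the required formula is equivalent to
$$(A_{00}\wedge A_{01})\vee(A_{10}\wedge A_{11}\wedge A_{12})$$
with five formulae of one shape. Let $x,x'$ be fresh parameters, and let $A$ be the formula of this shape whose state formulae make a case distinction on them. For $x=0$ they are those of $A_{0,\min(x',1)}$, and for $x\neq0$ those of $A_{1,\min(x',2)}$. Put $\zeta_j=\exists x\forall x'A$.

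We show by induction that in the old states $B_j$ agrees with $C_j$ as evaluated in $N$. Every trace leaving $N$ passes through $y$ and ends in some $z_i$. This gives the claim for $j=0$.

For the step, $\zeta_j$ agrees with $D_j$ in the old states, holds in $y$, and fails in $z_0$ and $z_1$. Hence $\lozenge\zeta_j$ agrees with $\lozenge D_j$ in the old states and fails in $z_0$ and $z_1$. A trace witnessing $B_{j+1}$ therefore stays in $N$, and the claim follows. Thus $B_k$ tests $Q$. ∎

### 3.3. Finite Branching

Let $\theta_0=\lozenge q$ and $\theta_{k+1}=\lozenge\square(p_k\rightarrow\theta_k)$. These are quantifier-free TREBL formulae.

**Lemma 3.4.** *For every $R\in\Sigma^0_{2k+1}$ the formula $\theta_k$ tests $R$ on a computable machine in which each state has a computable list of at most two successors.*

*Proof.* For $k=0$ take lines $l_{n,0}\to l_{n,1}\to\cdots$. Let $q$ hold in $l_{n,i}$ iff $n$ is enumerated into $R$ within $i$ steps.

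For the step recall that cofiniteness of a computably enumerable set is $\Sigma^0_3$-complete [Soa87, Chapter IV]. Relativising this to $\emptyset^{(2k)}$, for each $R\in\Sigma^0_{2k+3}$ there is $Q\in\Sigma^0_{2k+1}$ such that $n\in R$ iff $\langle n,i\rangle\in Q$ for almost all $i$.

Let $\theta_k$ test $Q$ with entries $e'_{n,i}$, and let $p_k$ hold exactly in these entries. Add new lines $l_{n,0}\to l_{n,1}\to\cdots$ with steps $l_{n,i}\to e'_{n,i}$. Then $\square(p_k\rightarrow\theta_k)$ holds in all old states other than the entries. It holds in $l_{n,i}$ iff $\langle n,j\rangle\in Q$ for all $j\ge i$. Hence $l_{n,0}\models\theta_{k+1}$ iff $n\in R$. ∎

**Remark 3.5.** On these machines each temporal operator costs at most one Turing jump. So $\theta_k$ is not equivalent to any quantifier-free formula over the same atoms with at most $2k$ nested temporal operators. Nesting thus keeps adding expressive power to tame TREBL, in spite of Lemma 2.2.

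### 3.4. Decoding a Derivation

So far we have shown that truth is complex. We now force every derivation to contain a prescribed set, whichever faithful refinement is chosen. For $U\subseteq\mathbb N$ put
$$U^*=\{2n\mid n\in U\}\cup\{2n+1\mid n\notin U\}.$$

**Lemma 3.6.** *Let the TREBL formula $B=\square^1(\gamma\rightarrow\lozenge\zeta)$ without $\lozenge^1$ test $U^*$ on a computable machine $N$. Then there is a computable machine $M$, finitely branching if $N$ is, that satisfies*
$$\Phi=\square(\delta\rightarrow\lozenge B),$$
*such that $U\in\mathcal A$ whenever $\Phi$ is $\mathcal A$-provable for $M$.*

*Proof.* Add states $r_n$ and $v_n$ for $n\in\mathbb N$, and let $r_0$ be the initial state. The only successor of $r_n$ is $v_n$. The successors of $v_n$ are $r_n$, $r_{n+1}$, $e_{2n}$ and $e_{2n+1}$. Let $\delta$ hold exactly in the states $r_n$.

In the new states make the core of $B$ false and all its triggers true, except that $\gamma$ is false in the states $v_n$. By $(\ast)$, $\lozenge\zeta$ fails in all new states, so $B$ fails in every $r_n$. Exactly one of $e_{2n}$ and $e_{2n+1}$ satisfies $B$, so $B$ holds in every $v_n$. Therefore $M\models\Phi$.

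Take a derivation of $\Phi$ for a faithful refinement $(M',\pi)$. The rules are determined by the syntax, so the derivation has the following form.

- Rule $\mathrm{INV}$ supplies an assertion containing all reachable states. Rule $\mathrm{OR}$ covers it by sets $I_1,I_2$ with $I_1\vdash\neg\delta$ and $I_2\vdash\lozenge B$.
- Rule $\mathrm{REACH}$ supplies a set $K$ with $K\vdash B$ that meets every trace from $I_2$.
- Rule $\mathrm{INV}^1$ supplies a set $J\supseteq K$ in which every state has a successor in $J$. By Lemma 1.2 all states of $J$ satisfy $B$.

Let $W$ be the set of all $j$ such that $\pi$ maps some reachable state of $J$ to $e_j$. By faithfulness $W\subseteq U^*$.

Fix $n$, and take a trace of $M'$ that projects, up to repetitions, to
$$r_0,v_0,\dots,r_{n-1},v_{n-1},\ r_n,v_n,\ r_n,v_n,\ \dots$$
Its states above $r_n$ satisfy $\delta$ and thus lie in $I_2$. So the trace meets $K\subseteq J$ in a state above $r_n$ or $v_n$. By faithfulness this state lies above $v_n$.

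Continue from it forever inside $J$. Repetitions are finite, so the image of this continuation moves on to a successor of $v_n$. By faithfulness that successor satisfies $B$, and so it is $e_{2n}$ or $e_{2n+1}$. Hence $W=U^*$.

The set $W$ is computably enumerable in $M'$, $\pi$ and $J$. To decide whether $n\in U$, enumerate $W$ until $2n$ or $2n+1$ appears. ∎

The lemma also applies to the formulae of Lemmata 3.1 and 3.4. If $\lozenge\zeta$ tests a set and $\gamma$ holds exactly in the entries, then $\square^1(\gamma\rightarrow\lozenge\zeta)$ tests the same set, because entries have no predecessors.

## 4. Relative Completeness

We can now identify the least complete assertion languages.

**Theorem 4.1.** *Let $\mathcal A$ be an assertion language, with completeness as in Definition 1.4.*

1. *$\mathcal A$ is complete for tame TREBL formulae on arithmetical machines iff $\Delta^1_1(\mathcal O_2)\subseteq\mathcal A$.*
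2. *$\mathcal A$ is complete for all TREBL formulae on arithmetical machines iff $\mathcal O_k\in\mathcal A$ for all $k$.*
3. *On finitely branching arithmetical machines, $\mathcal A$ is complete for tame TREBL formulae iff it is complete for all TREBL formulae iff it contains all arithmetical sets.*

*In each case sufficiency needs no refinement, and necessity holds already for computable machines. In (1) necessity holds already for the single formula*
$$\square\Big(\delta\rightarrow\lozenge\square^1\big(\gamma\rightarrow\lozenge\square^1(p\rightarrow\lozenge q)\big)\Big).$$

*Proof.* **Sufficiency.** Take $M'=M$. For (1), subformulae of tame formulae are tame, so by Lemma 2.2 we can apply Lemma 2.3 with $H=\mathcal O_2$.

For (2), Lemma 2.2 gives some $k$ such that Lemma 2.3 applies with $H=\mathcal O_k$. Every $\Delta^1_1(\mathcal O_k)$ set is computable from $\mathcal O_{k+1}$. For (3) use Lemma 2.4.

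**Necessity.** For (1) let $U\in\Delta^1_1(\mathcal O_2)$. Then $U^*\in\Pi^1_1(\mathcal O_2)$, so by Lemma 3.1 the formula $\lozenge\Theta$ tests $U^*$. Apply Lemma 3.6 to $B=\square^1(\gamma\rightarrow\lozenge\Theta)$. The resulting $\Phi$ is the displayed formula, and completeness yields $U\in\mathcal A$.

For (2) let $U=\mathcal O_k$. Then $U^*\in\Sigma^1_1(\mathcal O_k)$, and we combine Lemmata 3.3 and 3.6.

For (3) let $U$ be arithmetical, and combine Lemmata 3.4 and 3.6. The resulting machine is finitely branching, and the resulting formula is quantifier-free and hence tame. ∎

One might hope that other rules, such as specialised rules for nested formulae, would manage with simpler variants. To exclude this we use a general notion of calculus.

A *variant calculus* for a formula $\varphi$ is given by two first-order formulae of arithmetic with set parameters $M$ and $Z$. The first states a condition $\mathrm{Ok}(M,Z)$, and the second defines a binary relation $<_{M,Z}$. The set $Z$ is a *proof* for $M$ if $\mathrm{Ok}(M,Z)$ holds and $<_{M,Z}$ is well-founded. The *height* of the proof is the height of this relation. The calculus is *sound* if every machine with a proof satisfies $\varphi$.

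The rules of Section 1.2 give such a calculus: $Z$ codes a derivation, and $<_{M,Z}$ is the disjoint union of its orders. More generally, $Z$ may code auxiliary machines, gluing invariants and any number of variants.

**Theorem 4.2.**

1. *If an arithmetical machine satisfies a tame formula, then the formula has a derivation for this machine in which all variants have height below $\omega_3^{CK}$.*
2. *For every sound variant calculus for $\lozenge\square^1(p\rightarrow\lozenge q)$ and every $\beta<\omega_3^{CK}$, some computable machine satisfies this formula but has no proof of height at most $\beta$. If $\beta\ge\omega_2^{CK}$, then every proof $Z$ for this machine satisfies $\mathcal O_2\in\Delta^1_1(Z)$.*

*Proof.* Part (1) follows from Lemmata 2.2 and 2.3 together with (F4).

For (2) let $\lozenge\Theta$ test $\mathcal O_3$ as in Lemma 3.1, and let $M_n$ be that machine with initial state $e_n$. Fix an $\mathcal O_2$-computable well-order of type $\beta$. Let $R_\beta$ be the set of $n$ for which there exist $Z$ and $h$ such that $\mathrm{Ok}(M_n,Z)$ holds and $h$ maps $<_{M_n,Z}$ strictly monotonically into this well-order. Thus $n\in R_\beta$ iff $M_n$ has a proof of height at most $\beta$.

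The set $R_\beta$ is $\Sigma^1_1(\mathcal O_2)$, and by soundness $R_\beta\subseteq\mathcal O_3$. By (F1) there is some $n\in\mathcal O_3\setminus R_\beta$, and $M_n$ is the required machine.

Let $\beta\ge\omega_2^{CK}$, and let $Z$ be a proof for $M_n$. Its relation is arithmetical in $Z$, so (F4) gives $\omega_1^Z>\beta\ge\omega_2^{CK}>\omega_1^{CK}$. Applying the last part of (F4) twice, we obtain first $\mathcal O_1\in\Delta^1_1(Z)$ and then $\mathcal O_2\in\Delta^1_1(Z)$. ∎

## 5. Discussion and Conclusions

The closest earlier result on variants is that of Apt and Plotkin [AP86], who established the bound $\omega_1^{CK}$ for termination under countable choice. Encoding trees by programs, as we do in Section 3, is standard in that line of work; see also Harel [Har86]. Lemma 3.6 adapts a familiar idea from computable games, whose winning strategies can be made to compute prescribed hyperarithmetical sets [Bla72].

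Relative completeness of branching-time proof systems is known for sufficiently expressive assertion languages [FG96, KP05]. Bradfield [Bra98] related the modal $\mu$-calculus on computable transition systems to fixed-point arithmetic. Tsukada [Tsu20] compared the hardness of branching-time verification with that of the logical problems to which it is commonly reduced. In the light of this work the sufficiency parts of Theorem 4.1(2) and (3) are routine. To our knowledge, the bound for tame formulae, the identification of least assertion languages, and the ordinal $\omega_3^{CK}$ are new.

For finite models, Krebs, Meier and Mundhenk [KMM15] showed that model checking with $\square^1$ and $\vee$ alone is NL-complete, whereas adding $\wedge$ makes it P-complete. Lemma 2.1 is a simplification in the same spirit. It allows all four temporal operators and existential quantification.

Our results make the assumption of sufficient refinement in [SFR+26] precise, provided that refinements are faithful. On finitely branching arithmetical machines, first-order arithmetic supplies everything that is needed. With unbounded choice, even hyperarithmetical refinements do not suffice, and for tame formulae exactly the sets hyperarithmetical in $\mathcal O_2$ are required. These sets are definable in the full set theory of Event-B, but not without quantification over infinite sets. Faithful refinement may change the form of a variant, but by Theorem 4.1 it does not reduce the assertion language that completeness requires.

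The lower bounds of Theorem 4.1 do not cover unfaithful refinements, which by Example 1.3 can make false formulae derivable. We have also not treated uncountable state spaces, or the operators of [SFR+26] for definable sets of traces. It would be interesting to know whether those operators preserve a bound that is independent of the nesting depth.

## Appendix A. Prefixes of Temporal Operators

Appendix B of [SFR+26] reduces every prefix of temporal operators to one of length at most two. Under the trace semantics some of the equivalences used there fail. In the original machine of Example 1.3, for instance, $\square\lozenge^1\square^1q$ holds and $\lozenge\square^1q$ does not. This is one reason for our use of compositional rules.

A general theorem on comparable closure and interior operators bounds the number of inequivalent prefixes by 63 [BCM+15, Theorem 4.2]. We determine the exact number. Write $A=\square$, $E=\square^1$, $F=\lozenge$ and $D=\lozenge^1$, and write $1$ for the empty prefix. Two prefixes are *equivalent* if they define the same set whenever they are applied to the same state formula in the same machine.

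**Theorem A.1.** *Every prefix is equivalent to exactly one of the following 25. In particular, length five is necessary and sufficient.*

| Group | Prefixes | Signature |
|---|---|---|
| 1 | $A,\ FA,\ DA,\ ADA$ | 0000 |
| 2 | $AFE,\ DAFE,\ ADAFE$ | 0100 |
| 3 | $AF,\ DAF,\ ADAF$ | 1100 |
| 4 | $DE,\ ADE,\ DADE$ | 0110 |
| 5 | $DEF,\ ADEF,\ DADEF$ | 1110 |
| 6 | $D,\ ED,\ AD,\ DAD$ | 1111 |
| 7 | $1,\ E,\ F,\ EF,\ FE$ | none |

*Proof.* Negation yields a duality that exchanges $A$ with $D$ and $E$ with $F$. The following identities and their duals hold.

- $AA=AE=EA=A$ and $EE=E$.
- $EYX=YX$ for $X\in\{A,E\}$ and $Y\in\{F,D\}$, because each state satisfying $YX\varphi$ has a successor satisfying it.
- $AFA=FA$, because all successors of a state satisfying $FA\varphi$ satisfy it.
- $ADAD=AD$, because reachability is reflexive and transitive.

Read them as rules that shorten words. An irreducible word alternates between $\{A,E\}$ and $\{F,D\}$, and it contains $E$ or $F$ only in its last two positions. Apart from the five words of length at most one, this leaves
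$$AF,\ DAF,\ ADAF;\qquad AD,\ DAD;\qquad EF,\ DEF,\ ADEF,\ DADEF;\qquad ED$$
and their ten duals. These are the words in the table.

To separate them, take two states $s,u$ with steps $s\to u\to s$, and let $q$ hold only in $s$. Consider the four machines with no loop, a loop at $s$ only, both loops, and a loop at $u$ only. On each of them, every word of Groups 1–6 applied to $q$ is true everywhere or false everywhere, as recorded in this order by the signature. With both loops, the words of Group 7 all define $\{s\}$. So different groups are separated.

Within Group 7, the machine without loops separates $\{1\}$, $\{E,FE\}$ and $\{F,EF\}$. A loop at $s$ alone separates $E$ from $FE$, and a loop at $u$ alone separates $F$ from $EF$.

If every state has a loop, then $E$ and $F$ act as the identity. The words of each of Groups 1–3 then become $A$, $DA$ and $ADA$, with $FA$ also becoming $A$. Take $u\to s$ with both loops, again with $q$ only in $s$. In $u$ the formula $Aq$ fails, while $DAq$ and $ADAq$ hold. Give $u$ a further successor that has only a loop and falsifies $q$. Then $DAq$ still holds in $u$, but $ADAq$ fails.

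Finally, the machine $u\to s\to s$ separates $FA$ from $A$. Groups 4–6 follow by duality. ∎
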